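# Mann–Halpern Proximal Point Algorithms with Moving Anchors in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the fixed anchor of the Mann–Halpern proximal point algorithm in a Hadamard space is replaced by a sequence that need not converge. The step sizes are bounded away from zero, the anchoring weights tend to zero with divergent sum, and the Mann weights are arbitrary. We first treat monotone operators that have a zero and satisfy the range condition. When the weighted empirical measures of the anchors are relatively compact in the Wasserstein distance $W_1$, we give a necessary and sufficient condition for strong convergence. It holds whenever these measures converge, and this yields a pointwise ergodic theorem for inductive means under a first moment assumption. For convex functions with a minimizer and bounded anchors that converge only on average, we determine exactly which parameters guarantee strong convergence.

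**Mathematics Subject Classification (2020):** 47H05; 47H09; 47J25; 37A30

**Keywords:** Monotone operators; Mann–Halpern type; Proximal point algorithms; Hadamard space; Barycenter; Strong convergence

## 1 Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. Two points $x,y$ are joined by a unique geodesic segment $[x,y]$, and $tx\oplus(1-t)y$ denotes its point at distance $(1-t)d(x,y)$ from $x$. The quasi-linearization of Berg and Nikolaev [6],
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big],$$
obeys the Cauchy–Schwarz inequality $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)d(x,y)$. It underlies the dual space $X^*$ of [1] and the theory of monotone operators $A:X\to2^{X^*}$ and their resolvents [12].

Throughout the paper the parameters satisfy
$$\lambda_n\ge\lambda>0,\qquad \alpha_n,\beta_n\in[0,1],\qquad \beta_n\to0,\qquad \sum_n\beta_n=\infty. \tag{1.1}$$
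Writing $J_n$ for the resolvent of order $\lambda_n$, we study the algorithm
$$\begin{cases}x_0\in X,\\ y_n=\alpha_nx_n\oplus(1-\alpha_n)J_nx_n,\\ z_n=J_ny_n,\\ x_{n+1}=\beta_nu_n\oplus(1-\beta_n)z_n.\end{cases} \tag{1.2}$$
The points $u_n\in X$ are the *anchors*. The zero set $C$ is always assumed nonempty, and $P_C$ is the metric projection onto it.

For a fixed anchor $u_n=u$, Ranjbar and Khatibzadeh [18] proved strong convergence of the Halpern-type algorithm, which is the case $\alpha_n=1$. Zhang and Wu [23, Theorem 3.1] proved that (1.2) converges to $P_Cu$ when $A$ is a subdifferential and $\sum\alpha_n<\infty$. The Halpern-type theorem was extended to abstract families of resolvents by Sipoș [19, Theorem 3.4] and to monotone vector fields by Chaipunya and Kohsaka [7]. Dinis and Pinto [8] studied a related alternating scheme. All these results use one anchor. For (1.2), convergent anchors reduce to that case by nonexpansiveness, but oscillating anchors do not.

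If instead $J_n$ is the identity and $\beta_n=1/(n+1)$, then (1.2) computes the *inductive means* of $(u_n)$. Their convergence to a barycenter is known for independent identically distributed samples (Sturm [20]; see also [17]), for periodic sequences (Lim and Pálfia [15]), and along ergodic translations of compact abelian groups (Antezana, Ghiglioni and Stojanoff [3]). The ergodic theorems of Austin [4] and Navas [16] allow general systems, but use barycenters of empirical measures in place of inductive means.

We connect these two lines of work through the measures
$$\mu_0=\delta_{x_0},\qquad \mu_{n+1}=\beta_n\delta_{u_n}+(1-\beta_n)\mu_n. \tag{1.3}$$
Theorem 3.1 describes the asymptotic behavior of (1.2) whenever $(\mu_n)$ is relatively compact in $W_1$, and characterizes its convergence. The case of a constant anchor already contains the quoted theorems of [23] and [19]. Corollary 3.2 covers all stationary ergodic anchors with separable support and a finite first moment. Theorem 3.4 removes compactness for convex functions and bounded anchors that converge on average. Here (1.1) no longer suffices, and we find the necessary and sufficient additional condition. For $\lambda_n=1$, it holds if $\beta_n=1/(n+1)$ and fails if $n\beta_n\to0$. No rates of convergence are claimed.

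## 2 Preliminary

**Definition 2.1.** [14] Mappings $J_n:X\to X$ form a *resolvent sequence* for $(\lambda_n)$ if, whenever $a=J_mx$ and $b=J_ny$,
$$\frac1{\lambda_m}\langle\overrightarrow{ax},\overrightarrow{ab}\rangle+\frac1{\lambda_n}\langle\overrightarrow{by},\overrightarrow{ba}\rangle\le0. \tag{2.1}$$

Such sequences are called jointly $(P_2)$ in [14, 19]. For a monotone operator $A$ with the range condition, (2.1) is the monotonicity inequality, and the fixed point set of $J_n$ is $A^{-1}(0)$ [12]. In particular, let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. Its resolvents $J_nx=\operatorname{argmin}_y\{f(y)+d^2(x,y)/(2\lambda_n)\}$ form a resolvent sequence whose fixed points are the minimizers of $f$, and [1, 12]
$$\lambda_n\big(f(y)-f(a)\big)\ge\langle\overrightarrow{ax},\overrightarrow{ay}\rangle\qquad(a=J_nx,\ y\in X). \tag{2.2}$$

We call $\varphi:X\to\mathbb R$ *strongly convex* if
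$$\varphi(tx\oplus(1-t)y)\le t\varphi(x)+(1-t)\varphi(y)-t(1-t)d^2(x,y)$$
for all $x,y\in X$ and $t\in[0,1]$.

**Lemma 2.2.** [5, 20]

(1) *Each function $d^2(\cdot,a)$ is strongly convex, and*
$$d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y').$$

(2) *Let $D$ be nonempty, closed and convex. Then $P_D$ is nonexpansive. A continuous strongly convex $\varphi$ has a unique minimizer $q$ on $D$, and $\varphi(y)\ge\varphi(q)+d^2(y,q)$ for $y\in D$.*

**Lemma 2.3.** (cf. [14]) *The members of a resolvent sequence are nonexpansive and have the same closed convex fixed point set $C$. Moreover:*

(1) $d(J_mx,J_nJ_mx)/\lambda_n\le d(x,J_mx)/\lambda_m$;

(2) $d^2(J_nx,c)+d^2(x,J_nx)\le d^2(x,c)$ *for $c\in C$;*

(3) $d(y,J_ny)\le d(x,J_nx)$ *for $y\in[x,J_nx]$.*

*Proof.* For $m=n$, (2.1) reads $d^2(a,b)\le\langle\overrightarrow{xy},\overrightarrow{ab}\rangle$. So $J_n$ is nonexpansive, and its fixed point set is closed and convex. Taking $y=a$ in (2.1) and using Cauchy–Schwarz gives (1), which shows that the fixed point sets agree. Taking $y=c$ gives (2). Finally,
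$$d(y,J_ny)\le d(y,J_nx)+d(x,y)=d(x,J_nx).\qquad\square$$

Consequently $T_nx=J_n(\alpha_nx\oplus(1-\alpha_n)J_nx)$ defines a nonexpansive mapping that fixes $C$, and $z_n=T_nx_n$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The next lemma is the usual asymptotic center argument.

**Lemma 2.4.** *Let $(a_j)$ be bounded with $d(a_j,J_0a_j)\to0$. The function $\varphi(y)=\lim_{\mathcal U}d^2(a_j,y)$ has a unique minimizer $q$, and $\varphi(y)\ge\varphi(q)+d^2(y,q)$ on $X$. The point $q$ lies in $C$ and in every closed convex set $D$ containing $(a_j)$.*

*Proof.* The function $\varphi$ is continuous and strongly convex, so Lemma 2.2 applies. Since $\varphi(J_0q)\le\varphi(q)$ and $\varphi(P_Dq)\le\varphi(q)$, uniqueness gives $J_0q=P_Dq=q$. □

**Definition 2.5.** Let $\mathcal P_1(X)$ be the set of Borel probability measures that are concentrated on a separable subset and have a finite first moment. Write $\mu(\psi)=\int\psi\,d\mu$ and
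$$W_1(\mu,\nu)=\sup\{\mu(\psi)-\nu(\psi):\psi\text{ is 1-Lipschitz}\}.$$
Fix $o\in X$ and put
$$F_\mu(y)=\int\big[d^2(a,y)-d^2(a,o)\big]\,d\mu(a).$$
This function is continuous and strongly convex. Its minimizer on $C$ is the *constrained barycenter* $b_C(\mu)$.

Thus $b_C(\delta_u)=P_Cu$, and $b_X(\mu)$ is the barycenter of [20]. By Cauchy–Schwarz,
$$a\mapsto d^2(a,y)-d^2(a,y')\quad\text{is }2d(y,y')\text{-Lipschitz}. \tag{2.3}$$
Adding the inequalities of Lemma 2.2(2) for $F_\mu$ and $F_\nu$ and using (2.3), we obtain
$$d(b_C(\mu),b_C(\nu))\le W_1(\mu,\nu). \tag{2.4}$$

For a set $I$ of indices, its *mass* is $\beta(I)=\sum_{k\in I}\beta_k$. For $h>0$, the *window* $I_h(m)$ is the shortest integer interval $[m,n)$ of mass at least $h$. Its mass is less than $h+1$ and tends to $h$ as $m\to\infty$. Summing (1.3) gives, for every function $\psi$,
$$\sum_{k=m}^{n-1}\beta_k\psi(u_k)=\mu_n(\psi)-\mu_m(\psi)+\sum_{k=m}^{n-1}\beta_k\mu_k(\psi). \tag{2.5}$$

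Averaging over such windows is a standard device of stochastic approximation [13]. We use it through a variant of Xu's lemma [22].

**Lemma 2.6.** *Let $s_k\ge0$ and $s_{k+1}\le(1-\beta_k)s_k+\gamma_k$. Suppose that, for some $\varepsilon>0$ and some $m$,*
$$\sum_{k\in I}\gamma_k\le\varepsilon(1+\beta(I))$$
*for all finite intervals $I\subset[m,\infty)$. Then $\limsup_ns_n\le4\varepsilon$.*

*Proof.* If $s_k>2\varepsilon$ for all $k\ge m$, then $s_n\le s_m+\varepsilon-\varepsilon\beta([m,n))\to-\infty$, which is impossible. So for large $n$ there is a last $l\in[m,n]$ with $s_l\le2\varepsilon$. If $l<n$, then
$$s_n\le s_l+\varepsilon\big(1+\beta([l,n))\big)-2\varepsilon\beta([l+1,n))\le4\varepsilon.\qquad\square$$

For $c\in C$ we have $d(z_{k+1},c)\le d(x_{k+1},c)$. Hence Lemma 2.2(1) gives
$$d^2(z_{k+1},c)\le(1-\beta_k)d^2(z_k,c)+\beta_k\big[d^2(u_k,c)-d^2(u_k,z_k)\big]+\beta_k^2d^2(u_k,z_k). \tag{2.6}$$

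When the anchors are bounded, $B$ will denote a closed ball, centered in $C$, that contains $x_0$ and all anchors, and $M\ge1$ will bound its diameter. All iterates stay in $B$, we have $P_CB\subset B$, and $d^2$ is $2M$-Lipschitz in each variable on $B$. Also $d(x_{k+1},z_k)\le M\beta_k$, and for $c\in C\cap B$ and $m\le n$,
$$\begin{aligned}d(z_n,c)&\le d(z_m,c)+M\beta([m,n)),\\ d^2(z_n,c)&\le d^2(z_m,c)+M^2\beta([m,n)).\end{aligned} \tag{2.7}$$

**Lemma 2.7.** *If the anchors are bounded, then $d(z_n,J_0z_n)\to0$.*

*Proof.* Put $\sigma_n=d(y_n,z_n)/\lambda_n$. By Lemma 2.3, $d(z_n,J_lz_n)\le\lambda_l\sigma_n$ for every $l$, and
$$\lambda_{n+1}\sigma_{n+1}\le d(x_{n+1},J_{n+1}x_{n+1})\le2M\beta_n+\lambda_{n+1}\sigma_n.$$
Thus $\sigma_{n+1}\le\sigma_n+2M\beta_n/\lambda$. If $c$ is the center of $B$, Lemma 2.3(2) gives
$$\lambda^2\sigma_k^2\le d^2(x_k,c)-d^2(x_{k+1},c)+M^2\beta_k.$$
Fix $N$ and sum over $n-N<k\le n$. One of these indices satisfies $\sigma_k^2\le(M^2+o(1))/(\lambda^2N)$, so $\limsup_n\sigma_n\le M/(\lambda\sqrt N)$. As $N$ is arbitrary, $\sigma_n\to0$. □

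Write $\Lambda_{m,k}=\lambda_m+\dots+\lambda_k$. The last lemma adapts the classical velocity estimate for proximal sequences (see [10]) to the mappings $T_k$.

**Lemma 2.8.** *Let $J_n$ be the resolvents of a proper convex lower semi-continuous $f$ with a minimizer $p$. Let $\omega_{m-1}\in X$ and $\omega_k=T_k\omega_{k-1}$ for $k\ge m$. Then*
$$d(\omega_k,\omega_l)\le2d(\omega_{m-1},p)\Big(\frac{\Lambda_{m,l}}{\Lambda_{m,k}}-1\Big)\qquad(m\le k\le l).$$

*Proof.* Put $\hat y_k=\alpha_k\omega_{k-1}\oplus(1-\alpha_k)J_k\omega_{k-1}$, $\sigma_k=d(\hat y_k,\omega_k)/\lambda_k$ and $\phi_k=f(\omega_k)-f(p)$. Lemma 2.3 gives
$$\sigma_{k+1}\le\sigma_k,\qquad d(\omega_k,\omega_{k+1})\le2\lambda_{k+1}\sigma_k.$$
Apply (2.2) at $\omega_i=J_i\hat y_i$ with $y=p$ and with $y=\hat y_i$. Since $f(\hat y_i)\le f(\omega_{i-1})$, we get
$$2\lambda_i\phi_i+\lambda_i^2\sigma_i^2\le d^2(\omega_{i-1},p)-d^2(\omega_i,p)\quad(i\ge m),$$
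$$\phi_i+\lambda_i\sigma_i^2\le\phi_{i-1}\quad(i>m).$$
The second inequality yields $\phi_i\ge\sigma_k^2\sum_{i<j\le k}\lambda_j$ for $m\le i\le k$. Summing the first one over $m\le i\le k$ then gives $\sigma_k^2\Lambda_{m,k}^2\le d^2(\omega_{m-1},p)$. It remains to note that $d(\omega_k,\omega_l)\le2\sigma_k(\Lambda_{m,l}-\Lambda_{m,k})$. □

## 3 Main Results

The distribution of the anchors on a window is
$$\nu_{m,h}=\frac1{\beta(I_h(m))}\sum_{k\in I_h(m)}\beta_k\delta_{u_k}.$$

**Theorem 3.1.** *Let $X$ be a Hadamard space, assume (1.1), and let $(J_n)$ be a resolvent sequence with fixed point set $C\ne\emptyset$. Suppose that the measures (1.3) are relatively compact in $(\mathcal P_1(X),W_1)$. Then the sequence generated by (1.2) has the following properties.*

(1) *$(x_n)$ is relatively compact and $d(x_n,C)\to0$.*

(2) *$d(x_n,v_n)\to0$, where $v_0=x_0$ and $v_{n+1}=\beta_nu_n\oplus(1-\beta_n)P_Cv_n$.*

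(3) *$(x_n)$ converges strongly to $p$ if and only if $\lim_{m}b_C(\nu_{m,h})=p$ for every $h>0$.*

(4) *If $\mu_n\to\mu$ in $W_1$, then $(x_n)$ converges strongly to $b_C(\mu)$.*

The compactness hypothesis holds for every sequence of anchors in a compact set, and it also allows unbounded anchors. Neither $X$ nor $C$ needs to be locally compact.

*Proof.* In Steps 1 and 2 we assume that the anchors belong to a finite set $E$, which we include in $B$.

*Step 1: assertion (1) for finitely many anchors.* For a sequence of indices $\mathbf n=(n_j)$ tending to infinity, let
$$\varphi_{\mathbf n}(y)=\lim_{\mathcal U}d^2(z_{n_j},y).$$
By Lemmas 2.4 and 2.7, its minimizer $q_{\mathbf n}$ lies in $C\cap B$. Put $\rho_{\mathbf n}=\varphi_{\mathbf n}(q_{\mathbf n})$ and $\rho=\sup_{\mathbf n}\rho_{\mathbf n}\le M^2$. We show that $\rho=0$. The key observation is that the centers barely move just before $\rho_{\mathbf n}$ comes close to its supremum.

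Fix $h\in(0,1)$ and choose $\mathbf n$ with $\rho_{\mathbf n}\ge\rho-h^2$. By (1.1) there are $m_j\le n_j$ with $m_j\to\infty$ and $\beta([m_j,n_j))\to h$. For any $\mathbf l$ with $m_j\le l_j\le n_j$, Lemma 2.4 and (2.7) give
$$\rho_{\mathbf n}+d^2(q_{\mathbf l},q_{\mathbf n})\le\varphi_{\mathbf n}(q_{\mathbf l})\le\rho_{\mathbf l}+M^2h\le\rho+M^2h.$$
So $d^2(q_{\mathbf l},q_{\mathbf n})\le2M^2h$. This applies also to $\mathbf l=\mathbf m$. Hence $c=q_{\mathbf m}$ satisfies $d(c,q_{\mathbf l})\le3M\sqrt h$ for every such $\mathbf l$.

Now let
$$\Theta_j=\max_{m_j\le l\le n_j}\ \max_{a\in E}\big[d^2(a,c)-d^2(a,z_l)\big],$$
and let $l_j$ attain the outer maximum. Since $E$ is finite and $\varphi_{\mathbf l}(a)\ge d^2(a,q_{\mathbf l})$,
$$\lim_{\mathcal U}\Theta_j\le\max_{a\in E}\big[d^2(a,c)-d^2(a,q_{\mathbf l})\big]\le6M^2\sqrt h.$$
Iterate (2.6) from $m_j$ to $n_j$. The sum of the $\beta_k^2$ over this range tends to zero, so
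$$\rho-h^2\le\varphi_{\mathbf n}(c)\le e^{-h}\rho+6M^2h^{3/2}.$$
Thus $(1-e^{-h})\rho\le h^2+6M^2h^{3/2}$, and letting $h\to0$ gives $\rho=0$.

It follows that every subsequence of $(z_n)$ has a strong cluster point in $C$. As $d(x_{n+1},z_n)\to0$, assertion (1) holds.

*Step 2: assertion (2) for finitely many anchors.* We use a discrete form of the uniqueness argument for evolution variational inequalities [2]. Fix $h\in(0,1)$, write $I_h(m)=[m,n)$, and put
$$G_m(y)=\sum_{k=m}^{n-1}\beta_kd^2(u_k,y).$$
Here and below, $o(1)$ refers to $m\to\infty$ with $h$ fixed. Step 1 and (2.7) with $c=P_Cz_m$ give
$$\max_{m\le k\le n}d(z_k,z_m)\le Mh+o(1). \tag{3.1}$$

Let $c_m\in B$ satisfy $d(c_m,C)\to0$. Sum (2.6) over the window with $c=P_Cc_m$, and then replace $c$ by $c_m$ and, inside the sums, $z_k$ by $z_m$. By (3.1),
$$d^2(z_n,c_m)\le(1-h)d^2(z_m,c_m)+G_m(c_m)-G_m(z_m)+4M^2h^2+o(1). \tag{3.2}$$

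The sequence $(v_k)$ is itself an instance of (1.2), with $\alpha_k=1$ and the resolvents $P_C$ of the indicator function of $C$. So (3.1) and (3.2) hold also for $\tilde z_k=P_Cv_k$. Apply (3.2) to $(z_k)$ with $c_m=\tilde z_m$, and to $(\tilde z_k)$ with $c_m=z_n$:
$$\begin{aligned}d^2(z_n,\tilde z_m)&\le(1-h)d^2(z_m,\tilde z_m)+G_m(\tilde z_m)-G_m(z_m)+4M^2h^2+o(1),\\ d^2(\tilde z_n,z_n)&\le d^2(\tilde z_m,z_n)+G_m(z_n)-G_m(\tilde z_m)+4M^2h^2+o(1).\end{aligned}$$
Since $G_m(z_n)-G_m(z_m)\le2M^2h^2+o(1)$, addition gives
$$d^2(z_n,\tilde z_n)\le(1-h)d^2(z_m,\tilde z_m)+10M^2h^2+o(1).$$
Along the starting points of consecutive windows, the upper limit of $d^2(z_k,\tilde z_k)$ is therefore at most $10M^2h$. By (3.1),
$$\limsup_kd(z_k,\tilde z_k)\le M\sqrt{10h}+2Mh.$$
Let $h\to0$ and use $d(x_{k+1},v_{k+1})\le d(z_k,\tilde z_k)$.

*Step 3: assertions (1) and (2) in general.* Let $\varepsilon\in(0,1)$. Choose finitely many of the $\mu_n$ that form an $\varepsilon$-net for the whole sequence, and let $E$ be the union of their supports. Then $E$ is finite, and $\psi=d(\cdot,E)$ satisfies $\mu_n(\psi)\le\varepsilon$ for all $n$.

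Let $u_n'\in E$ be nearest to $u_n$, and mark by primes the sequences generated from $x_0$ with these anchors. Nonexpansiveness gives
$$d(x_{n+1},x'_{n+1})\le(1-\beta_n)d(x_n,x_n')+\beta_n\psi(u_n),$$
and likewise for $v_n$. By induction and by (2.5), for all $n$ and all finite intervals $I$,
$$d(x_n,x_n')\le\varepsilon,\qquad d(v_n,v_n')\le\varepsilon,\qquad\sum_{k\in I}\beta_kd(u_k,u_k')\le\varepsilon(1+\beta(I)). \tag{3.3}$$
Steps 1 and 2 apply to the primed sequences. As $\varepsilon$ is arbitrary, $(x_n)$ is totally bounded, and (1) and (2) follow.

*Step 4: sufficiency in (3).* The hypothesis implies $p\in C$. Put $R=2+\sup_nd(x_n,p)$. Take the primed sequences of Step 3, with their ball $B$ centered at $p$. Then $M$ depends on $\varepsilon$, but $R$ does not. By (2.6), $s_k=d^2(z_k',p)$ satisfies $s_{k+1}\le(1-\beta_k)s_k+\gamma_k$, where
$$\gamma_k=\beta_k\big[d^2(u_k',p)-d^2(u_k',z_k')\big]+M^2\beta_k^2\le2M^2\beta_k. \tag{3.4}$$

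Fix $h\in(0,1)$ and put $I=I_h(m)$, $p_m=b_C(\nu_{m,h})$ and $c=P_Cz_m'$. By (2.7), $d(z_k',c)\le Mh+o(1)$ on $I$. Since $p_m\to p$,
$$\sum_{k\in I}\gamma_k\le\sum_{k\in I}\beta_k\big[d^2(u_k',p_m)-d^2(u_k',c)\big]+2M^2h\beta(I)+o(1).$$
With $u_k$ in place of $u_k'$, the sum on the right is nonpositive by the definition of $p_m$. Also $d(p_m,c)\le R$ for large $m$. So (2.3) gives, for large $m$,
$$\sum_{k\in I}\gamma_k\le2R\sum_{k\in I}\beta_kd(u_k,u_k')+3M^2h\beta(I).$$

Every finite interval splits into consecutive windows and a remainder of mass less than $h$. By (3.3) and (3.4), every interval $I$ that starts late enough therefore satisfies
$$\sum_{k\in I}\gamma_k\le(2R\varepsilon+3M^2h)(1+\beta(I)).$$
Apply Lemma 2.6 and let $h\to0$. This gives $\limsup_k s_k\le8R\varepsilon$, whence $\limsup_nd(x_n,p)\le\varepsilon+\sqrt{8R\varepsilon}$. Now let $\varepsilon\to0$.

*Step 5: necessity in (3).* Let $x_n\to p$. Then $p\in C$ by (1), so $z_n\to p$ and
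$$\beta_nd(u_n,z_n)=d(x_{n+1},z_n)\to0.$$
Fix $h>0$ and put $I=I_h(m)$ and $p_m=b_C(\nu_{m,h})$. The first moments of the $\mu_n$ are bounded. By (2.5), the sums $\sum_{k\in I}\beta_kd(u_k,p)$ are bounded in $m$, and by (2.4) so is $d(p_m,p)$. It also follows that
$$\sum_{k\in I}\beta_k^2d^2(u_k,z_k)\to0,\qquad\sum_{k\in I}\beta_k\big|d^2(u_k,z_k)-d^2(u_k,p)\big|\to0.$$
Summing (2.6) over $I$ with $c=p_m$, we obtain
$$h\,d^2(p,p_m)\le\sum_{k\in I}\beta_k\big[d^2(u_k,p_m)-d^2(u_k,p)\big]+o(1)\le o(1).$$
Thus $p_m\to p$.

*Step 6: assertion (4).* Identity (2.5) gives
$$W_1(\nu_{m,h},\mu)\le(1+2/h)\sup_{k\ge m}W_1(\mu_k,\mu)\to0.$$
The conclusion follows from (2.4) and (3). □

For $u_n=u$ we have $\mu_n\to\delta_u$, so $x_n\to P_Cu$. This is [23, Theorem 3.1], for every resolvent sequence and without the condition $\sum\alpha_n<\infty$.

**Corollary 3.2.** *Let $X$, $(J_n)$, $(\lambda_n)$ and $(\alpha_n)$ be as in Theorem 3.1, and let $\beta_n=1/(n+1)$. If $(u_n)$ is a stationary ergodic sequence of random points with law $\mu\in\mathcal P_1(X)$, then $x_n\to b_C(\mu)$ almost surely. In particular, the inductive means of $(u_n)$ converge almost surely to the barycenter of $\mu$.*

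*Proof.* For $n\ge1$ we have $\mu_n=\frac1n\sum_{k<n}\delta_{u_k}$. Apply Birkhoff's theorem to $d(o,\cdot)$ and to a countable family of bounded continuous functions that determines weak convergence on the support of $\mu$. Almost surely, $\mu_n\to\mu$ weakly and the first moments converge. On a complete separable metric space this is equivalent to convergence in $W_1$ [21, Theorem 6.9]. So Theorem 3.1(4) applies. For the last assertion, let every $J_n$ be the identity. □

We now drop compactness. Bounded anchors are said to *converge on average* if $F_{\mu_n}$ converges, uniformly on bounded sets, to a function $F$. This limit is continuous and strongly convex. By (2.3), convergence of $(\mu_n)$ in $W_1$ implies convergence on average.

In a Hilbert space with $o=0$ we have $F_{\mu_n}(y)=\|y\|^2-2\langle y,\bar u_n\rangle$, where
$$\bar u_0=x_0,\qquad\bar u_{n+1}=\beta_nu_n+(1-\beta_n)\bar u_n.$$
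There, convergence on average means exactly that $(\bar u_n)$ converges strongly. No weaker assumption can give convergence for every convex function, because $f=0$ yields $x_n=\bar u_n$.

**Definition 3.3.** Divide $I_1(m)$ into the *levels*
$$D_{m,i}=\{k\in I_1(m):2^i\le\Lambda_{m,k}<2^{i+1}\},\qquad i\in\mathbb Z.$$
The parameters satisfy *condition* (D) if for every $\varepsilon>0$ there is an integer $K$ such that, for every $m$, some $K$ levels cover $I_1(m)$ except for a set of mass at most $\varepsilon$.

**Theorem 3.4.** *For parameters satisfying (1.1), the following are equivalent.*

(1) *Condition* (D) *holds.*

(2) *For every Hadamard space, every proper convex lower semi-continuous $f$ with $C=\operatorname{argmin}f\ne\emptyset$, every $x_0$, and all bounded anchors that converge on average with limit $F$, the sequence (1.2) formed with the resolvents of $f$ converges strongly to the minimizer of $F$ on $C$.*

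(3) *In $\ell^2$, with $x_0=0$, the sequence (1.2) converges strongly for every such $f$ and all anchors with $\|u_n\|\le1$ and $\bar u_n\to0$.*

*Proof.* (1)⇒(2). Let $p$ minimize $F$ on $C$, and center $B$ at $p$. We first note that
$$\liminf_nF(z_n)\ge F(p). \tag{3.5}$$
Otherwise a subsequence lies in a closed convex set $\{F\le F(p)-\delta\}$ with $\delta>0$. This set would meet $C$ by Lemmas 2.4 and 2.7, contrary to the choice of $p$.

By (2.5), uniformly for $y\in B$ and for intervals $P\subset I_1(m)$,
$$\sum_{k\in P}\beta_k\big[d^2(u_k,p)-d^2(u_k,y)\big]=\beta(P)\big[F(p)-F(y)\big]+o(1). \tag{3.6}$$

Fix $h\in(0,1)$, and take $K$ from (D) with $\varepsilon=h^2$. Apart from a set of mass at most $h^2$, the window $I=I_h(m)$ is a disjoint union of at most $K\lceil1/h\rceil$ intervals $P$, on each of which $\Lambda_{m,k}$ varies by a factor of at most $1+h$.

Let $\omega_{m-1}=x_m$ and $\omega_k=T_k\omega_{k-1}$. Nonexpansiveness gives $d(z_k,\omega_k)\le M\beta([m,k))\le Mh$ for $k\in I$. By Lemma 2.8, $d(z_k,z_l)\le4Mh$ whenever $k$ and $l$ lie in the same interval $P$. Taking $y=z_{\min P}$ in (3.6) and using (3.5), we get
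$$\sum_{k\in P}\beta_k\big[d^2(u_k,p)-d^2(u_k,z_k)\big]\le8M^2h\beta(P)+o(1).$$

Define $\gamma_k$ as in (3.4), without primes. The number of intervals $P$ is bounded independently of $m$, and the uncovered indices contribute at most $M^2h^2+o(1)$. Hence $\sum_{k\in I}\gamma_k\le10M^2h\beta(I)$ for large $m$. Splitting an arbitrary late interval into windows and a remainder, we see that Lemma 2.6 applies with $\varepsilon=10M^2h$. Letting $h\to0$ gives $z_n\to p$, and so $x_n\to p$.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose that (D) fails for some $\varepsilon\in(0,1)$. We construct a counterexample to (3). It uses a spiral of successive projections, an idea familiar from the examples of Genel and Lindenstrauss [9] and Hundal [11]; see also [10]. Our task is to synchronize the spiral with the given parameters.

*Choice of times.* Fix $N\ge60$ and an integer $q$ with $2^q\ge N^4$. For every $K$ there is an $m$ such that, after the $K$ heaviest levels of $I_1(m)$ are deleted, the remaining levels have total mass greater than $\varepsilon$. Each of them has mass at most $2/K$. Since every window is finite, $m\to\infty$ as $K\to\infty$. Take $K$ so large that $2(q+1)/K\le\varepsilon/(2N)$ and $\beta_k\le1/2$ for $k\ge m$.

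Go through the remaining nonempty levels in increasing order. Collect levels until their mass reaches $\varepsilon/(2N)$, skip the next $q$ levels, and repeat. One round uses mass at most $\varepsilon/N$. We therefore obtain successive sets $S_1,\dots,S_N\subset I_1(m)$ with
$$\frac\varepsilon{2N}\le\beta(S_i)\le\frac1N,\qquad\tau_{i+1}^-\ge N^4\tau_i^+, \tag{3.7}$$
where $\tau_i^-=\Lambda_{m,\min S_i}$ and $\tau_i^+=\Lambda_{m,\max S_i}$. Put $n_i=\max S_i$, $n_0=m-1$, $\tau_0^+=0$ and $S=\bigcup_iS_i$.

*Choice of the function.* The Gaussian kernel is positive definite, so $H_N=\mathbb R^{N+1}$ contains unit vectors $e_0,\dots,e_N$ with
$$\langle e_i,e_l\rangle=\exp\Big(-\frac{(i-l)^2}{2N}\Big).$$
Let $c_i=\exp(-i/(2N))\,e_i$ and $\xi_i=(c_{i-1}-c_i)/\|c_{i-1}-c_i\|$. Since $(s+1)^2\ge s^2+1$ for $s\ge0$, with equality at $s=0$,
$$\langle\xi_i,c_i\rangle=0,\qquad\langle\xi_i,c_l\rangle\le0\quad(l\ge i). \tag{3.8}$$
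In particular, $\|c_{i-1}-c_i\|\le1$. Define
$$\kappa_i=\frac{N^2}{\tau_i^-},\qquad g_i(x)=\frac{\kappa_i}2\max\{\langle\xi_i,x\rangle,0\}^2,\qquad f_N=\sum_{i=1}^Ng_i.$$
Let $T_k$ be formed with $f_N$, and set $\omega_{m-1}=c_0$ and $\omega_k=T_k\omega_{k-1}$. Then $\|\omega_k\|\le1$. We claim that
$$\|\omega_k-c_i\|\le6/N\qquad(k\in S_i). \tag{3.9}$$

To prove this, let $T_k^i$ be formed with $g_i$ alone. The resolvent of $g_i$ maps $x\in[c_{i-1},c_i]$ to the point
$$z=c_i+\frac{x-c_i}{1+\lambda_k\kappa_i}$$
of the same segment. By (3.8), $\nabla g_l(z)=0$ for $l<i$. By (3.7),
$$\Big\|\sum_{l>i}\nabla g_l(z)\Big\|\le\sum_{l>i}\kappa_l\le\frac2{N^2\tau_i^+}.$$
The resolvent of $f_N$ maps $x+\lambda_k\sum_{l>i}\nabla g_l(z)$ to $z$. Using its nonexpansiveness in both proximal steps, we find for $x\in[c_{i-1},c_i]$ that
$$\|T_kx-T_k^ix\|\le\frac{4\lambda_k}{N^2\tau_i^+}.$$
Also, $T_k^ix$ stays on the segment, and $\|T_k^ix-c_i\|\le\|x-c_i\|/(1+\lambda_k\kappa_i)$.

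Apply the mappings $T_k^i$, $n_{i-1}<k\le n_i$, successively to $c_{i-1}$. The resulting points stay within $\|\omega_{n_{i-1}}-c_{i-1}\|+4/N^2$ of $\omega_k$. For $k\in S_i$, their distance from $c_i$ is at most
$$\frac1{\kappa_i(\tau_i^--\tau_{i-1}^+)}\le\frac2{N^2}.$$
Induction on $i$ gives $\|\omega_k-c_i\|\le6i/N^2$ on $S_i$, which proves (3.9).

*Choice of anchors.* Put $u_k=\omega_k$ for $k\in S$ and $u_k=0$ otherwise. Run (1.2) in $H_N$ from $x_0=0$. The mappings $T_k$ are positively homogeneous, so $x_k=r_k\omega_{k-1}$ for $k\ge m$, where
$$r_m=0,\qquad r_{k+1}=(1-\beta_k)r_k+\beta_k\mathbf 1_S(k).$$
We have $\prod_{k\in I_1(m)}(1-\beta_k)\ge e^{-4}$, $\beta(S)\ge\varepsilon/2$ and $\|\omega_{n_N}\|\ge e^{-1/2}-6/N\ge1/2$. Hence
$$\|x_{n_N+1}\|\ge e^{-4}\varepsilon/4. \tag{3.10}$$
On the other hand, the inner products $\langle e_i,e_l\rangle$ are positive, and each row of their matrix has sum at most $1+\sqrt{2\pi N}$. By (3.7) and (3.9), for arbitrary $\theta_k\in[0,1]$,
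$$\Big\|\sum_{k\in S}\theta_k\beta_ku_k\Big\|\le\frac6N+\frac1N\Big\|\sum_{i=1}^Ne_i\Big\|\le\frac6N+\frac2{N^{1/4}}=:\delta_N. \tag{3.11}$$

*The counterexample.* Carry out this construction for all $N\ge60$, with increasing starting indices $m_N$ whose windows $I_1(m_N)$ are disjoint. On the Hilbert sum $\bigoplus_NH_N\cong\ell^2$, let $f(x)=\sum_Nf_N(x^{(N)})$. This function is proper, convex and lower semi-continuous, it is minimized at $0$, and its resolvents act componentwise. On the $N$-th window use the anchors constructed in $H_N$, and elsewhere use $0$.

By (3.11),
$$\|\bar u_{m_{N+1}}\|\le e^{-1}\|\bar u_{m_N}\|+\delta_N,\qquad\|\bar u_n\|\le\|\bar u_{m_N}\|+\delta_N\quad(m_N\le n\le m_{N+1}).$$
Thus $\bar u_n\to0$. Every component of $x_n$ tends to $0$, because its anchors eventually vanish and $\sum\beta_n=\infty$. However, $\limsup_n\|x_n\|>0$ by (3.10). So $(x_n)$ does not converge strongly, and (3) fails. □

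**Remark 3.5.** Condition (D) holds if the ratios $\beta_k/\lambda_k$ are positive and vary by at most a fixed factor $\kappa$ on each window $I_1(m)$. Indeed, after the indices with $\beta([m,k])\le\varepsilon$ are discarded, $\Lambda_{m,k}$ varies by a factor of at most $2\kappa/\varepsilon$. This covers
$$\lambda_n=(n+1)^a,\qquad\beta_n=(n+1)^{-b}\qquad(a\ge0,\ 0<b\le1),$$
since then $k+1<e(m+1)$ on $I_1(m)$.

Condition (D) fails if $\lambda_n=1$ and $n\beta_n\to0$. In that case, for $m\ge1$, the level $D_{m,i}$ has at most $2^i$ elements, each at least $2^i$. Its mass is therefore at most $\sup_{k\ge m}k\beta_k$, which tends to zero. For example, with $\lambda_n=1$ and $\beta_n=1/((n+3)\log(n+3))$, convergence in $W_1$ in Theorem 3.1(4) cannot be weakened to convergence on average, even for convex functions on $\ell^2$.

## References

[1] B. Ahmadi Kakavandi and M. Amini, Duality and subdifferential for convex functions on complete CAT(0) metric spaces, *Nonlinear Anal.*, **73**, (2010), 3450–3455.

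[2] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[3] J. Antezana, E. Ghiglioni and D. Stojanoff, Ergodic theorem in CAT(0) spaces in terms of inductive means, *Ergodic Theory Dynam. Systems*, **43**, (2023).

[4] T. Austin, A CAT(0)-valued pointwise ergodic theorem, *J. Topol. Anal.*, **3**, (2011), 145–152.

[5] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.

[6] I.D. Berg and I.G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, *Geom. Dedicata*, **133**, (2008), 195–218.

[7] P. Chaipunya and F. Kohsaka, The proximal point method and its two variants for monotone vector fields in Hadamard spaces, arXiv:2605.01354.

[8] B. Dinis and P. Pinto, Strong convergence for the alternating Halpern–Mann iteration in CAT(0) spaces, arXiv:2112.14525.

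[9] A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22**, (1975), 81–86.

[10] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29**, (1991), 403–419.

[11] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57**, (2004), 35–61.

[12] H. Khatibzadeh and S. Ranjbar, Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces, *J. Aust. Math. Soc.*, **103**, (2017), 70–90.

[13] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[14] L. Leuştean, A. Nicolae and A. Sipoș, An abstract proximal point algorithm, *J. Global Optim.*, **72**, (2018), 553–577.

[15] Y. Lim and M. Pálfia, Weighted deterministic walks for the least squares mean on Hadamard spaces, *Bull. Lond. Math. Soc.*, **46**, (2014), 561–570.

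[16] A. Navas, An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map, *Ergodic Theory Dynam. Systems*, **33**, (2013), 609–623.

[17] N. Pischke, Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature, arXiv:2609.16439.

[18] S. Ranjbar and H. Khatibzadeh, Strong and Δ-convergence to a zero of a monotone operator in CAT(0) spaces, *Mediterr. J. Math.*, **14**, (2017), 56.

[19] A. Sipoș, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[20] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.*, **338**, (2003), 357–390.

[21] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[22] H.K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66**, (2002), 240–256.

[23] Y. Zhang and D. Wu, Convergence of proximal point algorithms of Mann and Halpern hybrid types to a zero of monotone operators in CAT(0) spaces, *J. Appl. Math. Bioinformatics*, **8**(1), (2018), 1–14.
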